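# Least Squares on Reproducing Kernel Banach Spaces: The Exact Deterministic Rate and Acceleration by Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent converges linearly on a Hilbertizable reproducing kernel Banach space (RKBS) when the loss and the mirror map are smooth and strongly convex. We determine how far this rate can be improved for the square loss. Let $\kappa$ be the condition number of the loss in the Banach norm, and let $\sqrt\lambda$ bound the Banach–Mazur distance to Hilbert space. The best deterministic worst-case error after $T$ gradient calls is $\big(\frac{\sqrt{\kappa\lambda}-1}{\sqrt{\kappa\lambda}+1}\big)^{2T}$, up to a factor of $4$. In particular, quadratic losses can require $\Omega(\kappa\log(1/\varepsilon))$ calls. We also find the dependence on the dimension $k$, which includes a cube-root regime.

Randomization breaks this lower bound. In every $k$-dimensional norm, $O(\sqrt\kappa\log^4(2k\kappa))$ randomized calls suffice to learn a preconditioner that restores the Hilbert space rate. A second lower bound shows that this cost cannot be made independent of $k$.

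## 1 Introduction

Given observations $(x_i,y_i)$ and an RKBS $\mathcal B$, least squares regression asks for a solution of

$$\min_{f\in\mathcal B}\ \mathsf L(f),\qquad \mathsf L(f)=\sum_i (f(x_i)-y_i)^2. \tag{1}$$

Kumar, Belkin and Pandit (2024) solve such problems by mirror descent. Suppose that, in the norm of $\mathcal B$, the loss is $\mu$-strongly convex and $\gamma$-smooth, and the mirror map is $\nu$-strongly convex and $\rho$-smooth. Put $\kappa=\gamma/\mu$ and $\lambda=\rho/\nu$. Their analysis, with cocoercivity constant $1/\rho$, gives relative error $\varepsilon$ in $O(\kappa\lambda^2\log(1/\varepsilon))$ steps. They also show that these hypotheses force $\mathcal B$ to be isomorphic to a Hilbert space.

The isomorphism suggests a simple alternative: pass to the nearest Hilbert norm and run an accelerated method. This takes $O(\sqrt{\kappa\lambda}\log(1/\varepsilon))$ steps. Since the least possible $\lambda$ can be as large as $\kappa$, the change of norm may consume the whole gain from acceleration. This raises a question: *can a method that uses the Banach norm itself do better?*

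Our contributions are as follows.

1. **The exact deterministic rate.** We construct spaces on which no deterministic method improves on the change of norm, even in the constant in the exponent (Theorem 3).

   **Informal Theorem 1.** *In dimension $k$, with $\ell=\log(1/\varepsilon)$, the worst-case deterministic complexity of the square loss is*
   $$\min\big\{\,k,\ \ (k\kappa\ell^2)^{1/3},\ \ \sqrt{\kappa\lambda}\,\ell\,\big\},$$
   *up to constants and a factor $(\log k)^{1/3}$ in the middle term.*

   For $\lambda=\kappa$, the optimal dimension-free contraction factor is $(\frac{\kappa-1}{\kappa+1})^2$, the rate of Euclidean gradient descent without momentum. Mirror descent itself needs order $\kappa\lambda\ell$ steps, whichever smooth and strongly convex mirror map is used (Corollary 8).

2. **Randomized acceleration in every norm.** We give a method that learns a preconditioner from derivatives of the proximal map of the squared norm (Theorem 9).

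   **Informal Theorem 2.** *On every $k$-dimensional RKBS, a randomized method minimizes the square loss with $O(\sqrt\kappa\,(\log^4(2k\kappa)+\ell))$ calls.*

   In dimension $\lceil\kappa^3\rceil$, the two theorems give a nearly quadratic separation between deterministic and randomized methods.

3. **A randomized lower bound.** If the dimension is unrestricted, the exact deterministic lower bound also holds for randomized methods (Theorem 11).

These results count oracle calls in exact arithmetic. The hard spaces are constructed for the purpose, and we do not claim that $p$-norm RKBSs are equally hard.

### 1.1 Related Work

**Hilbertizable spaces:** Borchard and Wachsmuth (2025) prove the quantitative fact that a functional with condition number $\kappa$ forces distance at most $\sqrt\kappa$ from Hilbert space. Diakonikolas and Guzmán (2021) avoid this obstruction by assuming that the strongly convex part of the objective is known to the method. Here, as in Kumar et al. (2024), strong convexity is a property of the loss itself.

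**Euclidean lower bounds:** Tridiagonal quadratics and resisting oracles are classical tools (Nemirovski and Yudin, 1983; Nesterov, 2004), and the case $\lambda=1$ of our deterministic bound is the classical one. For randomized methods on Euclidean quadratics, see Dereziński, Epperly and Meyer (2026) and Shamir (2026). The latter gives $\Omega(\sqrt\kappa\,\ell)$ in polynomial dimension, so the power of $\kappa$ in Theorem 9 is optimal. Our Theorem 11 borrows the device of hiding a signal under a Gaussian matrix from Simchowitz, El Alaoui and Recht (2018).

**Non-Euclidean lower bounds:** Guzmán and Nemirovski (2015) prove lower bounds for smooth convex minimization on $\ell_p$ balls. Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) rule out acceleration under relative smoothness. These results concern general convex functions. Our hard losses are quadratic, and they are smooth and strongly convex in one norm known to the method.

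**Preconditioning:** The treatment of outlying eigenvalues by conjugate gradients is classical (Axelsson and Lindskog, 1986). Jambulapati et al. (2023) recover preconditioners from structured families, such as diagonal matrices, by following a path of regularized problems. We also follow a path, and our update is of matrix multiplicative weights type (Arora and Kale, 2007). The ingredient that is new, to our knowledge, is Lemma 10. It obtains a descent direction from an arbitrary norm through the Gaussian interpolation formula of Slepian and Kahane.

### 1.2 Roadmap

Section 2 fixes the model. Section 3 constructs the hard spaces and proves the deterministic results. Section 4 treats randomized methods. Appendix A contains the technical proofs.

## 2 Preliminaries

*Notations:* We identify a $k$-dimensional RKBS with $\mathbb R^k$ through a basis. Its norm is $\|\cdot\|_{\mathcal B}$, the Euclidean norm is $|\cdot|$, and the Euclidean operator norm is $\|\cdot\|$. For a symmetric matrix $A$, write $A[h]=h^\top Ah$. A *frame* is a matrix with orthonormal columns. The letters $c,C$ denote positive universal constants, and

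$$q(K)=\frac{\sqrt K-1}{\sqrt K+1}.$$

### 2.1 Basic Definitions

**Definition 1 (Distortion).** The distortion $\lambda(\mathcal B)$ is the least $\lambda$ for which some positive definite $H$ satisfies $H[h]\le\|h\|_{\mathcal B}^2\le\lambda H[h]$ for all $h$.

This is the squared Banach–Mazur distance to Euclidean space. By Borchard and Wachsmuth (2025, Lemma 2.2), it is also the least condition number $\rho/\nu$ of a mirror map.

**Definition 2 ($\kappa$-conditioned loss).** Let $\mathcal Q_\kappa(\mathcal B)$ be the set of symmetric matrices $A$ such that

$$\kappa^{-1}\|h\|_{\mathcal B}^2\le A[h]\le\|h\|_{\mathcal B}^2\qquad\text{for all }h.$$

A $\kappa$-conditioned loss has the form $\mathsf L(f)=\frac12A[f-f^*]+\text{const}$ with $A\in\mathcal Q_\kappa(\mathcal B)$.

The set $\mathcal Q_\kappa(\mathcal B)$ is compact and convex. It is nonempty exactly when $\lambda(\mathcal B)\le\kappa$, so we always assume $1\le\lambda\le\kappa$.

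Every norm on $\mathbb R^k$ defines an RKBS of linear functions $f(x)=\langle f,x\rangle$ on $\mathbb R^k$. On this space, every loss in Definition 2 has the form (1), up to a constant. To see this, take the $x_i$ to be the rows of $(A/2)^{1/2}$ and put $y_i=f^*(x_i)$.

### 2.2 Problem Setup

A method knows $\mathcal B$ and $\kappa$. It chooses points $f_0,\dots,f_{T-1}$ adaptively, receives the value and gradient of $\mathsf L$ at each, and outputs $f_T$. We make no span assumption. For $f^*\neq0$, the relative error is

$$\operatorname{err}(f)=A[f-f^*]\,/\,A[f^*].$$

The deterministic minimax error is

$$\mathcal E(T,k,\kappa,\lambda)=\sup_{\substack{\dim\mathcal B=k\\ \lambda(\mathcal B)\le\lambda}}\ \inf_{\text{methods}}\ \sup_{\kappa\text{-conditioned }\mathsf L}\operatorname{err}(f_T).$$

After one call at $0$, each further call gives a product $Ah=\nabla\mathsf L(h)-\nabla\mathsf L(0)$.

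### 2.3 Standard Tools

**(F1) Chebyshev polynomials.** Let $[\alpha,K\alpha]\subset(0,\infty)$. For every $d$ there is a polynomial $P$ of degree at most $d$ with $P(0)=1$ and
$$|P|\le2q(K)^d\le2e^{-2d/\sqrt K}\quad\text{on }[\alpha,K\alpha].$$
Given $H\succ0$ and any $P$ of degree at most $d$ with $P(0)=1$, one can use $d$ calls to compute a point whose relative error is at most the maximum of $P^2$ on the spectrum of $H^{-1}A$. Conjugate gradients preconditioned by $H$ matches the best such $P$ with $d+1$ calls.

**(F2) Trace inequalities** (Bhatia, 1997, Chapter IX). For symmetric $X,Y$, the Golden–Thompson inequality states $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$. For $B,M\succ0$ and integers $p\ge1$, the Lieb–Thirring inequality states $\operatorname{tr}(BMB)^p\le\operatorname{tr}(M^pB^{2p})$.

**(F3) Gaussian matrices** (Davidson and Szarek, 2001, Theorem II.13). Let $m\le k$. With probability at least $1-2e^{-ks^2/2}$, all singular values of a $k\times m$ matrix with independent $N(0,1/k)$ entries lie within $\sqrt{m/k}+s$ of $1$.

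## 3 Theoretical Results: The Optimal Deterministic Rate

**Theorem 3 (deterministic methods).** *Let $1\le\lambda\le\kappa$ and $T\ge1$.*

*(a) We have*
$$q(\kappa\lambda)^{2T}\ \le\ \sup_k\,\mathcal E(T,k,\kappa,\lambda)\ \le\ 4\,q(\kappa\lambda)^{2T}.$$

*(b) Suppose $\kappa\ge4$ and $k\ge2T+2$. Put $\lambda_-=\min\{\lambda,k/(T\log k)\}$ and $\lambda_+=\min\{\lambda,k/T\}$. Then*
$$\exp\Big(-\frac{CT}{\sqrt{\kappa\lambda_-}}\Big)\ \le\ \mathcal E(T,k,\kappa,\lambda)\ \le\ 4\exp\Big(-\frac{cT}{\sqrt{\kappa\lambda_+}}\Big).$$

Since $k+1$ calls determine the loss, part (b) gives Informal Theorem 1 for $\kappa\ge4$ and $\varepsilon\le1/2$.

We will place a Hessian with spectrum in $[1/\kappa,\lambda]$ on each branch of a tree. Two matrices with such spectra can in general differ by a factor $\kappa\lambda$. Those on the tree differ by at most a factor $\kappa$, so a single norm makes all of them $\kappa$-conditioned.

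### 3.1 Comparing two branches

Define $a>b\ge0$ by $a+b=\sqrt\lambda$ and $a-b=1/\sqrt\kappa$. Then $b/a=q(\kappa\lambda)$. For $z\in\mathbb R^n$ and a frame $V=(v_1,\dots,v_n)$, put

$$J_n[z]=(a^2-b^2)z_1^2+\sum_{j=2}^n(az_j-bz_{j-1})^2,\qquad A_V[h]=J_n[V^\top h]+|h-VV^\top h|^2 .$$

**Lemma 4.** *We have $\kappa^{-1}I\preceq A_V\preceq\lambda I$ and $J_n[z]\ge(a^2-b^2)z_n^2$. Moreover, suppose that two frames $V,V'$ share their first $s$ columns, where $0\le s\le n$, and that the remaining columns of $V$ are orthogonal to all columns of $V'$. Then $A_V\preceq\kappa A_{V'}$.*

**Proof.** For real $x,y$,

$$\begin{aligned}(ay-bx)^2&=(by-ax)^2+(a^2-b^2)(y^2-x^2)\\&=ab(y-x)^2+(a-b)(ay^2-bx^2)\\&=-ab(y+x)^2+(a+b)(ay^2+bx^2).\end{aligned}$$

For $s\ge1$, write $U_s[z]=\sum_{j>s}(az_j-bz_{j-1})^2$ and $Z=\sum_{j>s}z_j^2$. Summing the first identity over $2\le j\le s$, and the other two over $j>s$, gives

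$$J_s[z_{\le s}]\ge(a^2-b^2)z_s^2,\qquad \frac Z\kappa-\frac{b}{\sqrt\kappa}z_s^2\ \le\ U_s[z]\ \le\ \lambda Z+b\sqrt\lambda\,z_s^2. \tag{2}$$

With $s=1$, this shows that $J_n[z]$ lies between $a(a-b)z_1^2+Z/\kappa$ and $a(a+b)z_1^2+\lambda Z$. Hence $\kappa^{-1}I\preceq J_n\preceq\lambda I$, and the same holds for $A_V$.

For the comparison, put $z=V^\top h$, $z'=V'^\top h$ and $Z'=\sum_{j>s}z_j'^2$. Let $r$ be the length of the component of $h$ orthogonal to both frames. If $s=0$, then
$$A_V[h]=J_n[z]+|z'|^2+r^2\le\lambda|z|^2+\kappa J_n[z']+r^2\le\kappa A_{V'}[h].$$

If $s\ge1$, then $z_{\le s}=z'_{\le s}$, and (2) gives

$$\begin{aligned}\kappa A_{V'}[h]-A_V[h]&=(\kappa-1)\big(J_s[z_{\le s}]+r^2\big)+\big(\kappa U_s[z']-Z'\big)+\big(\kappa Z-U_s[z]\big)\\&\ge\Big((\kappa-1)\sqrt{\lambda/\kappa}-b\sqrt\kappa-b\sqrt\lambda\Big)z_s^2\\&=\frac{\sqrt\lambda}2\Big(\sqrt\kappa-\frac1{\sqrt\kappa}-\sqrt\lambda+\frac1{\sqrt\lambda}\Big)z_s^2\ \ge\ 0,\end{aligned}$$

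because $\lambda\le\kappa$. ∎

### 3.2 Construction of the space

A tree with orthogonal vertices would need exponential dimension, so we use nearly orthogonal vectors. The three lemmas of this subsection are proved in Appendix A. Assume that

$$0<\delta\le1/100,\qquad k\ge2,\qquad k\ge C_0\,\delta^{-2}n\log k, \tag{3}$$

where $C_0$ is a sufficiently large universal constant.

**Lemma 5.** *There are vectors $g_w\in\mathbb R^k$, indexed by the nonempty words $w$ of length at most $n$ over $\{1,\dots,k\}$, with the following properties.*

*(T1) For every word $w$ of length less than $n$, including the empty word, $\sum_{i=1}^kg_{wi}g_{wi}^\top\preceq9I$.*

*(T2) For any two words of length $n$, the vectors indexed by their nonempty prefixes, listed without repetition, form a matrix with singular values in $[1-\delta,1+\delta]$.*

Fix such vectors. For a word $\pi$ of length $n$, let $G_\pi$ be the matrix whose $j$th column is $g_{\pi_1\cdots\pi_j}$. Call a frame $V$ *admissible* if $\|V-G_\pi\|\le3\delta$ for some $\pi$. There are enough admissible frames to evade any sequence of queries.

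**Lemma 6.** *Suppose that $f_0,\dots,f_{n-1}$ arrive one at a time. One can choose $v_t$ after seeing $f_{t-1}$, orthogonal to $f_0,\dots,f_{t-1}$, so that $(v_1,\dots,v_n)$ is an admissible frame.*

Admissible frames also nearly satisfy the comparison in Lemma 4.

**Lemma 7.** *Any two admissible frames satisfy $A_V\preceq\kappa'A_{V'}$, where $\kappa'=(1+52\delta\sqrt\lambda)^2\kappa$.*

We define the hard space by

$$\|h\|_{\mathcal B}^2=\max\Big\{|h|^2,\ \sup_{V\text{ admissible}}A_V[h]\Big\}. \tag{4}$$

This norm does not depend on the method. By Lemmas 4 and 7, $\lambda(\mathcal B)\le\lambda$, and $A_V\in\mathcal Q_{\kappa'}(\mathcal B)$ for every admissible $V$.

### 3.3 Proof of Theorem 3

**Lower bounds.** Let $n=T+1$ and $q=b/a$. For a frame $V$, put $f^*=\sum_jq^{j-1}v_j$ and $\mathsf L_V(f)=\frac12A_V[f-f^*]$. With $z=V^\top f$,

$$2\mathsf L_V(f)=(a^2-b^2)(z_1-1)^2+\sum_{j=2}^n(az_j-bz_{j-1})^2+|f|^2-|z|^2. \tag{5}$$

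If $z_j=0$ for all $j\ge t$, then the value and gradient at $f$ depend only on $f$ and $v_1,\dots,v_t$.

Run a deterministic method against Lemma 6. On receiving $f_{t-1}$, choose $v_t$ and answer according to (5). Later columns are orthogonal to this query, so all answers agree with the final loss $\mathsf L_V$. Choose $v_n$ after receiving the output $f_T$. Since $\langle f_T,v_n\rangle=0$, Lemma 4 gives

$$2\mathsf L_V(f_T)\ge(a^2-b^2)q^{2T}=2\mathsf L_V(0)\,q^{2T}.$$

Thus, under (3),

$$\mathcal E\big(T,k,(1+52\delta\sqrt\lambda)^2\kappa,\lambda\big)\ge q(\kappa\lambda)^{2T}. \tag{6}$$

For (a), the case $\kappa=1$ is trivial. Otherwise apply (6) to $\kappa_0\in(1,\kappa)$ and $\lambda_0=\min\{\lambda,\kappa_0\}$, with $\delta$ small and $k$ large. Then let $\kappa_0\uparrow\kappa$.

For (b), put $\kappa_0=\kappa/2$ and $\lambda_0=c_0\lambda_-$, where $c_0\le1/2$ is a small constant. Note that $q(K)^2\ge e^{-C/\sqrt K}$ for $K\ge2$.

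- If $\lambda_0\ge1$, take $\delta=1/(200\sqrt{\lambda_0})$. Then (3) holds and $(1+52\delta\sqrt{\lambda_0})^2\le2$, so (6) gives the claim.
- If $\lambda_0<1$, use the Euclidean norm and the losses (5) with $\lambda=1$. Every frame is now allowed, and $k\ge2T+2$ leaves room to choose each $v_t$. The resulting bound $q(\kappa)^{2T}$ suffices because $\lambda_-<1/c_0$.

**Upper bounds.** For $H$ as in Definition 1, the spectrum of $H^{-1}A$ lies in $[1/\kappa,\lambda]$. By (F1), this proves (a), and also (b) when $\lambda_+=\lambda$.

For the remaining case, let $H$ maximize the determinant on $\mathcal Q_\kappa(\mathcal B)$. Differentiating $\log\det$ along the segment from $H$ to $A$ gives $\operatorname{tr}(H^{-1}A)\le k$. Also $A\succeq H/\kappa$. Hence all eigenvalues of $H^{-1}A$, except the $m=\lfloor T/2\rfloor$ largest ones $\alpha_1,\dots,\alpha_m$, lie in $[1/\kappa,2k/T]$.

We may assume $T\ge4$, since otherwise the claimed bound exceeds $1$ for small $c$. Take the polynomial of (F1) for this interval, with degree $T-1-m\ge T/4$, and multiply it by $\prod_{i\le m}(1-x/\alpha_i)$. The extra factor vanishes at each $\alpha_i$ and lies in $[0,1]$ at the other eigenvalues. Conjugate gradients therefore has error at most $4\exp(-T/\sqrt{2\kappa k/T})$. ∎

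### 3.4 Consequence for mirror descent

Mirror descent with step size $\eta$ iterates $f\mapsto(\nabla\Phi)^{-1}(\nabla\Phi(f)-\eta\nabla\mathsf L(f))$. For this algorithm, the factor $\kappa\lambda^2$ of Kumar et al. (2024) cannot be reduced below order $\kappa\lambda$.

**Corollary 8.** *Let $1\le K<\kappa\lambda$. There is a space with $\lambda(\mathcal B)\le\lambda$ on which, for every smooth and strongly convex mirror map $\Phi$, some $\kappa$-conditioned loss satisfies*
$$\sup_{f_0\neq f^*}\frac{\mathsf L(f_t)-\mathsf L(f^*)}{\mathsf L(f_0)-\mathsf L(f^*)}\ge\Big(\frac{K-1}{K+1}\Big)^{2t}\qquad\text{for all }\eta>0\text{ and }t\ge1 .$$

**Proof.** By Theorem 3(a), for large $T$ there is such a space with minimax error greater than $4q(K)^{2(T-1)}$. By Rademacher's theorem, $\nabla\Phi$ is differentiable at some point $f^*$, with derivative $H\succ0$. By (F1), some $A\in\mathcal Q_\kappa(\mathcal B)$ makes the ratio of the extreme eigenvalues of $H^{-1}A$ exceed $K$.

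For the loss $\frac12A[f-f^*]$, the iteration has derivative $I-\eta H^{-1}A$ at its fixed point $f^*$. This matrix has an eigenvalue of modulus at least $(K-1)/(K+1)$. Let $f_0\to f^*$ along a corresponding eigenvector. ∎

## 4 Randomized Acceleration on an RKBS

**Theorem 9 (randomized methods).** *Let $\mathcal B$ have dimension $k$, let $\xi,\beta\in(0,1]$, and put $\Lambda=\log\frac{4k\kappa}{\xi\beta}$. There is a randomized method that, for every $\kappa$-conditioned loss, makes $O(\sqrt\kappa\,\xi^{-4}\Lambda^4)$ calls and returns an invertible matrix $S$ with the following property. With probability at least $1-\beta$, the spectrum of $S^\top AS$ lies in a known interval whose endpoints have ratio $e^{4\xi}\kappa$. On this event, $T$ further calls give relative error at most $4q(e^{4\xi}\kappa)^{2T}$.*

The last assertion follows from (F1) with $H=(SS^\top)^{-1}$. Thus the Hilbert space rate $q(\kappa)^2$ can be approached in every finite-dimensional norm.

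### 4.1 A descent direction from the norm

In Sections 4.1 and 4.2 we multiply the loss by $\sqrt\kappa$, so that

$$\kappa^{-1/2}\|h\|_{\mathcal B}^2\le A[h]\le\kappa^{1/2}\|h\|_{\mathcal B}^2. \tag{7}$$

Put $R=e^{2\xi}\sqrt\kappa$ and $\tau=\xi/8$, and let $p$ be a positive even integer. For $M\succ0$, define

$$\Sigma_+=(M/R)^p,\qquad\Sigma_-=(RM)^{-p},\qquad\Psi(M)=\operatorname{tr}\Sigma_++\operatorname{tr}\Sigma_- .$$

If $\Psi(M)\le1$, the spectrum of $M$ lies in $[1/R,R]$. To decrease $\Psi$, we need a bounded matrix that is positively correlated with $\Sigma_+-\Sigma_-$. We cannot afford to estimate these two matrices, but one Gaussian sample from each turns out to be enough.

For invertible $S$, define

$$\phi_S(x)=\min_y\big\{|x-y|^2+\|Sy\|_{\mathcal B}^2\big\}-\tfrac12|x|^2 .$$

The minimum is convex in $x$. Subtracting it from $|x|^2$ gives a supremum of affine functions, which is also convex. Hence $\nabla\phi_S$ is Lipschitz, and $-I\preceq\nabla^2\phi_S\preceq I$ almost everywhere. The function $\phi_S$ is known without any oracle call.

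**Lemma 10.** *Let $H$ satisfy (7) in place of $A$, and put $M=S^\top HS$. Draw independently $u_\pm\sim N(0,\Sigma_\pm)$ and $s$ uniform in $[0,1]$. Set*
$$\Delta=\nabla^2\phi_S\big(\sqrt s\,u_++\sqrt{1-s}\,u_-\big),\qquad B=e^{-\tau\Delta/(2p)} .$$
*Then $\mathbb E\,\Psi(BMB)\le(1-2\tau^2)\Psi(M)+4\tau ke^{-\xi p}$.*

**Proof.** For fixed $s$, the vector $X_s=\sqrt s\,u_++\sqrt{1-s}\,u_-$ is a nondegenerate Gaussian with covariance $s\Sigma_++(1-s)\Sigma_-$. Differentiating its density and integrating by parts twice gives
$$\frac{d}{ds}\mathbb E\,\phi_S(X_s)=\tfrac12\,\mathbb E\operatorname{tr}\big(\nabla^2\phi_S(X_s)(\Sigma_+-\Sigma_-)\big).$$
The integration by parts is valid because $\nabla\phi_S$ is Lipschitz. Integrating over $s$ yields

$$\mathbb E\operatorname{tr}\big(\Delta(\Sigma_+-\Sigma_-)\big)=2\,\mathbb E\,\phi_S(u_+)-2\,\mathbb E\,\phi_S(u_-). \tag{8}$$

Let $\omega(y)=(y-1)/(y+1)$, and note that $\omega(1/y)=-\omega(y)$. For $K\succ0$,
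$$\min_y\{|x-y|^2+K[y]\}-\tfrac12|x|^2=\tfrac12\,\omega(K)[x].$$
By (7), $M[y]/\sqrt\kappa\le\|Sy\|_{\mathcal B}^2\le\sqrt\kappa\,M[y]$. Therefore
$$\omega(M/\sqrt\kappa)[x]\ \le\ 2\phi_S(x)\ \le\ -\omega(M^{-1}/\sqrt\kappa)[x].$$
So the right side of (8) is at least

$$\operatorname{tr}\big(\Sigma_+\,\omega(M/\sqrt\kappa)\big)+\operatorname{tr}\big(\Sigma_-\,\omega(M^{-1}/\sqrt\kappa)\big)=\sum_y(y/R)^p\,\omega(y/\sqrt\kappa),$$

where $y$ runs over the $2k$ eigenvalues of $M$ and $M^{-1}$.

If $y\ge e^\xi\sqrt\kappa$, then $\omega(y/\sqrt\kappa)\ge\tanh(\xi/2)\ge3\tau$. Otherwise $(y/R)^p\le e^{-\xi p}$ and $\omega(y/\sqrt\kappa)-3\tau\ge-2$. Consequently,

$$\mathbb E\operatorname{tr}\big(\Delta(\Sigma_+-\Sigma_-)\big)\ge3\tau\Psi(M)-4ke^{-\xi p}. \tag{9}$$

Apply the Lieb–Thirring inequality to $BMB$ and to its inverse. Since $e^{\pm\tau\Delta}\preceq(1+\tau^2)I\pm\tau\Delta$,

$$\Psi(BMB)\le\operatorname{tr}(\Sigma_+e^{-\tau\Delta})+\operatorname{tr}(\Sigma_-e^{\tau\Delta})\le(1+\tau^2)\Psi(M)-\tau\operatorname{tr}\big(\Delta(\Sigma_+-\Sigma_-)\big).$$

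Taking expectations and using (9) completes the proof. ∎

### 4.2 The algorithm and its convergence

Sampling $u_-$ requires solving linear systems in $M$. This is cheap only while $M$ is well conditioned, so we move slowly from a known matrix to $A$.

Pick any matrix satisfying (7), which requires knowing only the norm, and choose the basis in which it equals $I$. Then $\kappa^{-1}I\preceq A\preceq\kappa I$. For a large universal constant $C_1$, put

$$p=2\lceil C_1\Lambda/\xi\rceil,\qquad\theta=\tau^2/p,\qquad r_t=(\theta/\kappa)\,e^{\theta(t-1)}.$$

Let $m-1$ be the first index with $r_{m-1}\ge\kappa/\theta$, so that $m=O(\xi^{-3}\Lambda^2)$. Define

$$H_0=I,\qquad H_t=\frac{r_tA+I}{r_t+1}\quad(0<t<m),\qquad H_m=A.$$

Each $H_t$ satisfies (7) by convexity, and a product with $H_t$ costs one call. Moreover,

$$e^{-\theta}H_t\preceq H_{t+1}\preceq e^\theta H_t. \tag{10}$$

In an interior step, this holds because the numerator and the denominator each grow by a factor between $1$ and $e^\theta$. In the first and last steps, it follows from $r_1A\preceq\theta I$ and $I\preceq\theta r_{m-1}A$, together with $r_1\le\theta$ and $1/r_{m-1}\le\theta$.

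> **Algorithm 1: Learning a preconditioner on $\mathcal B$**
>
> Set $S_0=I$. For $t=0,\dots,m-1$:
>
> 1. Let $M_t=S_t^\top H_tS_t$. Draw independent standard Gaussian vectors $g_\pm$ and a uniform $s\in[0,1]$.
> 2. Compute $u_+=(M_t/R)^{p/2}g_+$ and $u_-=(RM_t)^{-p/2}g_-$.
> 3. Set $\Delta_t=\nabla^2\phi_{S_t}(\sqrt s\,u_++\sqrt{1-s}\,u_-)$, or $\Delta_t=0$ if this Hessian does not exist.
> 4. Set $S_{t+1}=S_t\,e^{-\tau\Delta_t/(2p)}$.
>
> Return $S_m$.

**Proof of Theorem 9.** First suppose that step 2 is exact. By (10), replacing $H_t$ with $H_{t+1}$ changes each ordered eigenvalue by a factor of at most $e^\theta$. It therefore multiplies $\Psi$ by at most $e^{\theta p}=e^{\tau^2}$. Lemma 10 gives

$$\mathbb E\,\Psi(M_{t+1})\le e^{-\tau^2}\,\mathbb E\,\Psi(M_t)+5\tau ke^{-\xi p}.$$

We have $\Psi(M_0)\le2ke^{-\xi p}$ and $e^{-\tau^2}\le1-\tau^2/2$. By induction, $\mathbb E\,\Psi(M_t)\le10ke^{-\xi p}/\tau$ for all $t$. Markov's inequality then gives, for $C_1$ large enough,

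$$\Pr\big(\Psi(M_t)>1\text{ for some }t\le m\big)\le10(m+1)ke^{-\xi p}/\tau\le\beta/2 .$$

Outside this event, every $M_t$ has spectrum in $[1/R,R]$. This includes $M_m=S_m^\top AS_m$, and $R^2=e^{4\xi}\kappa$.

It remains to implement the inverse in step 2. Let $P$ be the polynomial of (F1) of degree $d$ for $[1/R,R]$, and put $Q(x)=(1-P(x))/x$. Replace $u_-$ by $(Q(M_t)/R)^{p/2}g_-$.

Suppose that $\Psi(M_t)\le1$. Given the past, the exact and the modified vectors both have independent centered Gaussian coordinates in an eigenbasis of $M_t$. The ratios of their standard deviations have the form $(1-P(x))^{p/2}$ with $|P(x)|\le2e^{-2d/R}$. The two laws are thus within total variation distance $Ckp\,e^{-2d/R}$. This is at most $\beta/(2m)$ for some $d=O(R\Lambda)$.

Couple the exact and modified runs step by step. With probability at least $1-\beta$, they coincide and succeed. The modified run makes $O(mpd)=O(\sqrt\kappa\,\xi^{-4}\Lambda^4)$ calls. ∎

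### 4.3 Dependence on the dimension is necessary

In sufficiently high dimension, a small Gaussian perturbation of the Hessian hides the unexplored part of a branch from random queries as well. The following theorem is proved in Appendix A.4.

**Theorem 11 (randomized lower bound).** *Let $1\le\lambda\le\kappa$, $T\ge1$ and $\varepsilon\in(0,1)$. There are a finite-dimensional RKBS with $\lambda(\mathcal B)\le\lambda$ and a distribution on $\kappa$-conditioned losses such that every measurable randomized method with $T$ calls satisfies*
$$\Pr\big(\operatorname{err}(f_T)\ge(1-\varepsilon)\,q(\kappa\lambda)^{2T}\big)\ge1-\varepsilon.$$

We have not determined the optimal dependence on $k$ in Theorem 9, nor whether the logarithm in Theorem 3(b) is needed.

## Appendix A. Technical Proofs

### A.1 The tree: Proof of Lemma 5

Draw the vectors $g_w$ independently from $N(0,I/k)$. By (F3) with $s=1$, property (T1) fails with probability at most $2k^ne^{-k/2}$. By (3), $\sqrt{2n/k}\le\delta/2$. So (F3) with $s=\delta/2$ shows that (T2) fails with probability at most $2k^{2n}e^{-k\delta^2/8}$. For large $C_0$, these probabilities sum to less than $1$. ∎

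### A.2 Evading the queries: Proof of Lemma 6

We choose a word one letter at a time, using the usual trace-exponential potential of matrix Chernoff bounds. Put $\alpha=k/(36n)$ and $\Gamma_0=0$.

At step $t$, let $w$ be the current word, of length $t-1$. Let $P_t$ be the orthogonal projection onto the span of $f_0,\dots,f_{t-1},v_1,\dots,v_{t-1}$. Its rank is at most $2n$. By (T1), the vectors $y_i=P_tg_{wi}$ satisfy $\sum_iy_iy_i^\top\preceq9P_t$, so $\sum_i|y_i|^2\le18n$. Thus at least $k/2$ indices satisfy $\alpha|y_i|^2\le1$. Among them, one satisfies

$$y_i^\top e^{\Gamma_{t-1}}y_i\le\frac{18}k\operatorname{tr}e^{\Gamma_{t-1}}.$$

Append this letter to $w$, and set

$$e_t=y_i,\qquad\Gamma_t=\Gamma_{t-1}+\alpha e_te_t^\top,\qquad v_t=\frac{g_{wi}-e_t}{|g_{wi}-e_t|}.$$

Since $|e_t|\le\alpha^{-1/2}\le\delta$, the denominator is within $2\delta$ of $1$. The vector $v_t$ is orthogonal to the range of $P_t$, as required.

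We have $e^{\alpha e_te_t^\top}\preceq I+2\alpha e_te_t^\top$. The Golden–Thompson inequality therefore gives $\operatorname{tr}e^{\Gamma_t}\le(1+1/n)\operatorname{tr}e^{\Gamma_{t-1}}$, and so $\operatorname{tr}e^{\Gamma_n}\le ek$. By (3), the matrix $E=(e_1,\dots,e_n)$ satisfies $\|E\|^2\le\alpha^{-1}\log(ek)\le\delta^2$.

For the final word $\pi$, we have $G_\pi-E=VD$, where $D$ is diagonal and $\|D-I\|\le2\delta$. Hence $\|V-G_\pi\|\le3\delta$. ∎

### A.3 Approximate branches: Proof of Lemma 7

Let $V,V'$ be within $3\delta$ of $G_\pi,G_{\pi'}$, and let $s$ be the length of the longest common prefix of $\pi$ and $\pi'$. The matrices formed by the first $s$ columns of $V$ and $V'$ differ by at most $6\delta$.

Let $Y$ and $G$ consist of the last $n-s$ columns of $V$ and $G_\pi$, respectively. By (T2), $\|G_{\pi'}^\top G\|\le3\delta$. Hence
$$\|V'^\top Y\|\le3\delta+3\delta+3\delta(1+\delta)\le10\delta.$$

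The matrix $Y_0=Y-V'V'^\top Y$ has singular values in $[1-10\delta,1]$. Thus $\widetilde Y=Y_0(Y_0^\top Y_0)^{-1/2}$ is a frame orthogonal to $V'$, and $\|\widetilde Y-Y\|\le20\delta$.

Let $\widetilde V$ consist of the first $s$ columns of $V'$, followed by $\widetilde Y$. Then $\|\widetilde V-V\|\le26\delta$, and $A_{\widetilde V}\preceq\kappa A_{V'}$ by Lemma 4.

We have $A_V^{1/2}=I+V(J_n^{1/2}-I)V^\top$ and $\|J_n^{1/2}-I\|\le\sqrt\lambda$. It follows that $\|A_V^{1/2}-A_{\widetilde V}^{1/2}\|\le52\delta\sqrt\lambda$. Using $I\preceq\kappa A_{V'}$, we conclude that

$$|A_V^{1/2}h|\le|A_{\widetilde V}^{1/2}h|+52\delta\sqrt\lambda\,|h|\le(1+52\delta\sqrt\lambda)\sqrt\kappa\,|A_{V'}^{1/2}h|.\qquad∎$$

### A.4 Randomized lower bound: Proof of Theorem 11

The case $\kappa=1$ is trivial. Otherwise use the construction of Section 3 with $n=T+1$, $\kappa_0\in(1,\kappa)$ and $\lambda_0=\min\{\lambda,\kappa_0\}$. Fix $\delta$ so that $(1+52\delta\sqrt{\lambda_0})^2\kappa_0<\kappa$, and put $q=q(\kappa_0\lambda_0)$. We let $k\to\infty$ with all other parameters fixed.

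**The distribution.** Choose the vectors of Lemma 5 with an error in (T2) that tends to zero. Draw $\pi$ uniformly, and obtain $V$ from $G_\pi$ by Gram–Schmidt. Since $n$ is fixed, $\|V-G_\pi\|\to0$ uniformly in $\pi$, so $V$ is admissible for large $k$. The column $v_j$ depends only on $\pi_1,\dots,\pi_j$. Its normalizing denominator is at least $1/2$, so (T1) gives

$$\mathbb E\big[v_jv_j^\top\mid\pi_1,\dots,\pi_{j-1}\big]\preceq\frac{36}kI. \tag{11}$$

Let $W=(Z+Z^\top)/\sqrt{2k}$, where $Z$ is an independent $k\times k$ standard Gaussian matrix. For a small fixed $\sigma>0$, take

$$\mathsf L(f)=\mathsf L_V(f)+\tfrac\sigma2W[f].$$

By (F3), $\|W\|\le3$ with probability tending to $1$. On this event, the Hessian lies between $(1-3\sigma\kappa_0)A_V$ and $(1+3\sigma\kappa_0)A_V$. For small $\sigma$, the loss $\mathsf L/(1+3\sigma\kappa_0)$ is then $\kappa$-conditioned for the norm (4). We condition on this event only at the end.

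**The observations.** Strengthen the oracle so that call $t$ returns the letter $\pi_t$ and the product of $A_V+\sigma W$ with the query. By (5), this determines the value and the gradient. By linearity, we may assume that the queries $x_1,\dots,x_T$ are orthonormal.

Let $\Pi_t$ be the projection onto the orthogonal complement of $x_1,\dots,x_{t-1}$. By symmetry of the Hessian, the only new part of the product is $y_t=\Pi_t(A_V+\sigma W)x_t$. By orthogonal invariance of $W$, the law of $y_t$, given $\pi$, the method's random seed and the past, is

$$N\Big(\Pi_tA_Vx_t,\ \frac{\sigma^2}k(\Pi_t+x_tx_t^\top)\Big).$$

Call the resulting joint law $\mathbb P$. Define $\mathbb Q$ in the same way, replacing $A_V$ in the mean at step $t$ by $A_{(v_1,\dots,v_t)}$. Under $\mathbb Q$, the query $x_t$ is independent of $\pi_t,\dots,\pi_n$ given the earlier letters. Hence (11) gives

$$\mathbb E_{\mathbb Q}D_t\le36n,\qquad\text{where }D_t=k\sum_{j\ge t}\langle x_t,v_j\rangle^2 .$$

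The form $A_V-A_{(v_1,\dots,v_t)}$ has norm at most $\lambda_0$ and involves only the directions $v_t,\dots,v_n$. Under $\mathbb P$, the log-likelihood ratio of step $t$ is therefore conditionally $N(d_t^2/2,d_t^2)$, with $d_t^2\le\lambda_0^2D_t/\sigma^2$.

**Comparing the two laws.** Take any sequence of methods, one for each $k$. Let $\ell_t$ be the log-likelihood ratio of $\pi$, the seed and the first $t$ observations. Every event $F$ determined by these variables satisfies

$$\mathbb P(F)\le e^u\,\mathbb Q(F)+\mathbb P(\ell_t>u)\qquad\text{for all }u. \tag{12}$$

We claim that each $\ell_t$ is bounded in $\mathbb P$-probability as $k\to\infty$. Initially $\ell_0=0$. If the claim holds for $t-1$, then (12) and Markov's inequality under $\mathbb Q$ show that $D_t$ is bounded in $\mathbb P$-probability. The same then holds for $d_t$, and hence for $\ell_t$.

Under $\mathbb Q$, the output is independent of $\pi_n$ given the earlier letters. By (11), $\langle f_T,v_n\rangle/(1+|f_T|)\to0$ in $\mathbb Q$-probability. By (12), this also holds in $\mathbb P$-probability.

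**The error.** Let $f^*$ be the minimizer of $\mathsf L_V$, so that $|f^*|\le\sqrt n$. Lemma 4 gives

$$A_V[f_T-f^*]\ge\max\Big\{\frac{|f_T-f^*|^2}{\kappa_0},\ (a^2-b^2)\big(\langle f_T,v_n\rangle-q^T\big)^2\Big\}.$$

Use the first term when $|f_T|$ exceeds a sufficiently large constant, and the second otherwise. With probability tending to $1$, we obtain $A_V[f_T-f^*]\ge(1-o(1))\,q^{2T}A_V[f^*]$.

When $\|W\|\le3$, the minimizer of $\mathsf L$ is $(A_V+\sigma W)^{-1}A_Vf^*$. It lies within $O(\sigma)$ of $f^*$, with constants independent of $k$. The relative error for $\mathsf L$ is thus at least $(1-o(1)-O(\sigma))\,q^{2T}$ with probability tending to $1$.

The sequence of methods was arbitrary, so this conclusion is uniform over methods. Choose $\kappa_0$ close to $\kappa$, then $\sigma$ small, and then $k$ large. Conditioning on $\|W\|\le3$ completes the proof. ∎
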